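# Breaking the 'Reversal Curse' for Multi-Token Entities via Training Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model trained on "$A\to B$" usually cannot complete "$B\gets$". One trained on "$A\to B$" and "$B\to C$" usually cannot produce $C$ directly from $A$. Zhu et al. (2024) proved both failures for one-layer models with single-token entities, and traced them to unconstrained minimization of the cross-entropy loss. We prove that this loss can learn both rules, and every composition of relations and their inverses, when entity names are long strings over a small shared alphabet.

Our main theorem covers causal transformers of any depth with untied embeddings and a $k$-gram memory layer. For almost every choice of initial weights, if the name tokens start close enough together, $t$ gradient steps on the facts make every chain of at most $t$ facts linearly readable in both directions. Training the output layer on examples of a rule then extends the rule to nearly all entities. For $N$ entities, the width and the number of examples are polylogarithmic in $N$. For a two-layer bilinear model, we prove that joint gradient flow also succeeds. The information is carried by the loss on the token *after* the object. Lower bounds show that this loss term is needed and that $t$ steps is optimal.

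## 1 Introduction

Auto-regressive language models often fail to use a learned fact in the opposite direction [2] or to chain two learned facts [3]. Zhu et al. [1] explained these failures through training dynamics. In their models, the cross-entropy (CE) loss raises the weight from $A$ to $B$ and leaves the weight from $B$ to $A$ untrained. This happens even when other pairs appear in both directions, which suggests that unconstrained training cannot pick up the rule from examples. They left three questions open: a unified treatment of such rules, entities with several tokens, and transformers with several layers.

Later experiments made the second question central. Wang and Sun [4] found that transformers learn reversal when each entity has its own embedding, but score 0% once entities have two-token names. The identity bridge of Ma et al. [5] reaches nearly 100% on one-token names and about 10% on three-token names. A multi-token entity has no output embedding in which to record its partner, and its name must be spelled with tokens that many other entities share.

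We address the three questions together. Training uses only gradient descent on the next-token CE loss. There is no weight tying or symmetry constraint, and no sentence about a held-out entity is added to its facts. Our contributions are as follows.

- For a two-layer bilinear model on balanced data, joint gradient flow answers every held-out reversal and multi-hop query with probability tending to one (Section 3).
- For transformers of any depth with a memory layer, two-stage gradient descent learns every rule of length at most $t$ from almost every initialization, where $t$ is the number of steps on the facts. For fixed rules and $N$ entities, width $O(\log^2N)$ and $\tilde O(\log^2N)$ examples suffice (Section 4.1).
- Rules longer than $t$ are not learned (Section 4.2). If the loss on the final period is removed, both failures of [1] return at every depth (Section 4.3).

The mechanism is simple. When the model predicts the period in "$A\to B$.", it has read both names. The gradient of this prediction is written at the memory address of $B$, and its value depends on $A$. The main work is to show that generic weights write $A$ in a linear code that is the same for all entities, so that a decoder learned on a few entities works for the rest.

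### 1.1 Related works

**Reversal curse.** Most remedies reverse the data [6] or change the objective [7]. Jeon et al. [8] analyze a one-layer masked diffusion model. The closest positive theorem for auto-regressive models is that of Ma et al. [5]. It treats one layer and one-hot entities, adds an identity sentence for every entity, and sets the two relation embeddings to be negatives of each other. Kim et al. [9] observe reversal in experiments on family graphs with strong weight decay. We know of no earlier proof that next-token training learns reversal for multi-token entities.

**Multi-hop reasoning.** Huang et al. [10] and Lin et al. [11] study out-of-context and two-hop reasoning through the implicit bias of shallow factorized models. Ravfogel et al. [12] construct transformers for multi-hop recall. Zhang and Chen [13] contrast answer-only and next-token losses for two-hop composition.

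**Training dynamics and genericity.** Chen et al. [14] showed that gradient descent on knowledge-graph embeddings is a form of message passing, in which $t$ steps cover $t$ hops. We use their viewpoint. What we add is that the messages of a generic causal transformer can be decoded into names. Abbe and Sandon [16] designed networks on which gradient descent runs a chosen algorithm. We also design a network, but only as a witness that an analytic function is not identically zero. Nikolaou et al. [15] used that kind of argument to prove that the forward pass of a transformer is injective.

## 2 Preliminaries

**Knowledge bases.** A *schema* is a finite connected directed multigraph. Its vertices form the set $\mathcal T$ of *types*, and its edges form the set $\mathcal R$ of *base relations*. A *knowledge base* has $N$ entities of each type. For each base relation $r:\tau\to\sigma$, it has a bijection $x\mapsto x\cdot r$ from the entities of type $\tau$ to those of type $\sigma$.

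A *path* is a walk in the schema that may use an edge forwards ($r$) or backwards ($r^{-1}$) and never immediately undoes a step. Each type has an empty path $\emptyset$. We write $|w|$ for the length of $w$, and $x\cdot w$ for the entity reached from $x$ along $w$.

Fix a set $\mathcal Q\supseteq\mathcal R$ of $q$ nonempty paths. The paths in $\mathcal Q\setminus\mathcal R$ are the *rules*. The two tasks of [1] are the rule $r^{-1}$ on a one-edge schema and the rule $r_1r_2$ on a two-edge chain. When the schema is a tree, the knowledge base splits into $N$ *families*, each with one entity of every type.

**Sentences.** Each entity has a name in $\Sigma^k$, where $|\Sigma|=V\ge2$. The vocabulary consists of $\Sigma$, a token $\langle w\rangle$ for each $w\in\mathcal Q$, and a period $\bullet$. Its size is $M=V+q+1$. For $x$ of the starting type of $w$, the *sentence* $(x,w)$ is

$$\text{name}(x)\ \ \langle w\rangle\ \ \text{name}(x\cdot w)\ \ \bullet .$$

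It is a *fact* if $w\in\mathcal R$. The learner is never told which path a token $\langle w\rangle$ stands for.

**Auto-regressive models.** The first $k+1$ tokens of a sentence are its prompt, and the last $k+1$ are its *answer*. The loss of a sentence is the sum of the next-token CE losses of its answer tokens.

## 3 Bilinear Models

We begin with a model in which all trainable weights move together and the dynamics reduces exactly to a few scalars.

**Datasets.** Let the schema be a tree and let all names be distinct. The training set contains all facts. It also contains all rule sentences of $n$ *taught* families, where $0<n<N$. The rule sentences of the remaining *held-out* families form the test set.

A family has $k|\mathcal T|$ token slots. We assume both groups are *balanced*: within a group, any two distinct slots take each value in $\Sigma^2$ equally often.

For an example, let $k\ge3$ and let $V\ge k|\mathcal T|$ be prime. The $V^2$ words $(a+bi)_{i\le k|\mathcal T|}$ with $a,b\in\mathbb F_V$ are balanced, and so is any disjoint union of their translates. This allows $n=V^2$ with $N$ of order $V^k$.

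**Bilinear model.** For $a\in\Sigma$, let $c_a\in\mathbb R^V$ be its one-hot vector minus $\mathbf 1/V$. For an entity $x$ of type $\tau$, let $c(x)\in(\mathbb R^V)^{\mathcal T\times[k]}$ hold the code of its $j$-th token in block $(\tau,j)$, and zero in the blocks of other types. Set

$$z_x=c(x)+W\phi(x),$$

where the fixed features $\phi(x)$ of distinct names are orthonormal.

In the sentence $(x,w)$, the $j$-th token of the object is predicted by $\mathrm{softmax}(Y_{w,j}z_x)$ over $\Sigma$. After an object $y$, the period has probability $1/(1+e^{-\langle z_x,z_y\rangle})$. We run gradient flow on the total training loss in $W$ and all $Y_{w,j}$, starting from zero.

**Theorem 1 (Joint training learns all rules).** *At every time $t>0$, the correct name is the unique most likely name for every test prompt. There is $c>0$, depending on the dataset, such that for all large $t$ its probability is at least $1-kV\exp(-c\sqrt{\log t})$.*

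The proof is in Appendix A. The period loss mixes the names of a family into each of its vectors $z_x$, whether or not the family is taught. The output matrices learn from the taught families which block to read.

Here the period is scored by a symmetric inner product. The next section shows that no such structure has to be built in.

## 4 Multi-Layer Transformers

**Memory layer.** The *window* at a position $i\ge k$ is the string $z$ of the last $k$ tokens. The memory layer adds the vector $W\phi(z)\in\mathbb R^d$, which we call the *row* of $z$, to the residual stream at that position. The map $\phi$ is fixed, and $W$ is trained from zero. Let $\mathcal Z$ be the set of windows at positions $k,\dots,2k+1$ of all sentences.

**Assumption 1.** Names are distinct, and no window containing a token $\langle w\rangle$ occurs in two different sentences.

For independent uniform names, a union bound shows that this fails with probability at most

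$$\delta_{\rm names}=|\mathcal T|^2N^2V^{-k}+kqN^2V^{1-k}.$$

**Assumption 2.** For every $z\in\mathcal Z$, $\ \sum_{z'\in\mathcal Z}\big|\langle\phi(z),\phi(z')\rangle-\mathbb 1\{z=z'\}\big|\le\epsilon^2$, where $\epsilon$ is the scale defined below.

One-hot $\phi$ satisfies this exactly. It gives a $k$-gram embedding table, a collision-free version of those in recent language models [17].

A dense random layer also works. As in [18], take $\phi_i(z)=\sqrt{2/m}\,\cos(b_i+\sum_j\omega_{i,j,z_j})$ for $i\le m$, with independent uniform phases. The expected Gram matrix is the identity. By Hoeffding's inequality, Assumption 2 holds with probability $1-\delta$ once $m\gtrsim|\mathcal Z|^2\epsilon^{-4}\log(|\mathcal Z|/\delta)$.

**Transformer.** The sum of the token embedding, a learned positional embedding and the memory row passes through $L\ge1$ pre-norm residual blocks and a final normalization. Each block has causal multi-head softmax attention and a two-layer MLP with biases. The activation is real analytic and not a polynomial, for example GELU or SiLU. Each normalization is an RMSNorm

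$$x\mapsto g\odot x\big/\sqrt{\kappa_0+\|x\|^2/d},$$

with its own gain $g$ and a fixed $\kappa_0>0$. The logits are $Uh$, where $h$ is the final hidden state.

**Embeddings.** Fix distinct unit vectors $c_a\in\mathbb R^s$ for $a\in\Sigma$. A name token has input embedding and output row

$$e_a=\bar e+\epsilon Ec_a,\qquad u_a=\bar u+\epsilon Fc_a .$$

With one-hot codes and Gaussian $E,F$, these are common means plus independent noise of scale $\epsilon$. All other tokens have free embeddings and output rows. Let $\theta$ collect all parameters except $W$, including $\bar e,\bar u,E,F$.

**Training.**

- *Stage 1 (facts).* Take $t\ge1$ simultaneous gradient steps on all parameters, starting from $\theta_0$ and $W=0$. With $\mathcal L$ the sum of the losses of all facts,
$$W\gets W-\gamma\nabla_W\mathcal L,\qquad \theta\gets\theta-\frac{\eta}{N|\mathcal R|}\nabla_\theta\mathcal L .$$
- *Stage 2 (examples).* For each $w\in\mathcal Q$, draw $n$ sentences $(x,w)$ independently and uniformly. Run gradient descent on the entries of $U$ for their average per-token loss. The step size is $1/\max\|h\|^2$, with the maximum over the sampled hidden states.

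### 4.1 Main results for the reversal curse

Let $\mathcal P$ be the set of paths of length at most $t$, let $\mathcal P_\tau$ be those starting at $\tau$, and let $D=|\mathcal P|$. For a tree schema, $D\le|\mathcal T|^2$ for every $t$.

Call the transformer *wide enough* if it has at least $2k+1$ heads, each of dimension at least $3ksD$, and both $d$ and the MLP width are at least $C_0\,qk^2sD$. Here $C_0$ is an absolute constant.

**Theorem 2 (Gradient descent stores all short paths).** *Fix the schema, $\mathcal Q$, $k$, the codes, $t\ge\max_{w\in\mathcal Q}|w|$, $\gamma>0$, and a wide enough transformer of any depth. For $\eta=0$ and for all but countably many $\eta>0$, Lebesgue-almost every $\theta_0$ admits constants $\epsilon_0,C>0$ with the following property.*

*Let $0<\epsilon\le\epsilon_0$. Take any $N$, knowledge base, names and $\phi$ satisfying Assumptions 1 and 2. After Stage 1 there is an output matrix $U^*$ with $\|U^*\|_F\le C/\epsilon$ under which, at every answer position of every sentence, the correct logit exceeds all others by at least $1$.*

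**Theorem 3 (Rules are learned from few examples).** *In the setting of Theorem 2, let $\alpha,\delta\in(0,1)$ and suppose*

$$n\ \ge\ \frac2\alpha\Big(Md\log_2\big(1+2n(k+1)M\big)+\log_2\frac{2q}\delta\Big).$$

*With probability at least $1-\delta$ over the examples, the following holds at every step $T\ge T_0$ of Stage 2. For each $w\in\mathcal Q$, at least a $1-\alpha$ fraction of the sentences $(x,w)$ have their whole answer predicted with probability at least $1-\alpha$. Here $T_0=\tilde O\big(n/(\alpha\epsilon^2)\big)$, with a constant that depends on $\theta_0$ and the fixed data but not on the knowledge base.*

The proofs are in Appendices B.1–B.4. "Almost every" covers Gaussian initialization. It also covers any given weights after an arbitrarily small Gaussian perturbation.

To see the scale, fix the schema, the rules and $t$. Take $V=2$, $s=1$ and random names of length $k=\lceil4\log_2N\rceil$. Then Assumption 1 holds with probability $1-o(1)$, width $d=O(\log^2N)$ suffices, and $n=\tilde O(\log^2N/\alpha)$. Thus polylogarithmically many reversed sentences teach the model to reverse $(1-\alpha)N$ facts, although all names are spelled with the same two tokens.

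**Proof idea.** After one step, the row of $B$ contains a term linear in the name of $A$. Its coefficient is a mixed second derivative of the period loss. Each further step passes such terms along one more fact. To first order in $\epsilon$, the hidden state is therefore an affine function of all names within distance $t$, with coefficients that do not depend on the entity.

The names can be decoded if one matrix of coefficients has full column rank. This matrix is analytic in $\theta_0$, so a single transformer for which the rank is full settles the question for almost all of them.

### 4.2 Chain-of-thought

Theorem 3 applies to $r_1r_2$ and to longer paths, already with $L=1$. The model answers without producing any intermediate entity, because the optimizer carries out the hops during training. It needs exactly one step per hop.

**Theorem 4 (Too few steps).** *Let the schema be a tree, $\phi$ one-hot, $\eta=0$, and the names independent and uniform. Take any architecture, $\theta_0$, $\epsilon$ and $\gamma$. If $w\in\mathcal Q$ has $|w|>t$, then after any number of steps of Stage 2,*

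$$\mathbb E\,p\big(\mathrm{name}(x\cdot w)\mid \mathrm{name}(x)\,\langle w\rangle\big)\ \le\ V^{-k}+\frac{nq}N+\delta_{\rm names}.\tag{1}$$

*The expectation is over the names, the examples and a uniform $x$.*

In the regime of the example above, the right side of (1) tends to zero. So on tree schemas with $\eta=0$, a set of rules is learned if and only if $t$ is at least the length of its longest rule. The directions of the edges play no role.

### 4.3 Role of the period

The sentences of [1] end at the object. In our model, this choice alone restores both of their negative conclusions.

**Theorem 5 (No period).** *Remove the period from the loss, and let $\phi$ be one-hot.*

*(a) In the setting of Theorem 4, the bound (1) holds for every rule $w$ and every $t$.*

*(b) Consider the one-edge schema with fixed names and a uniformly random bijection. Train on all facts and $n$ reversed sentences, with any causal network above the memory layer. Allow any optimizer that keeps a column of $W$ at zero as long as its gradient has always been zero. Suppose the parameters other than $W$ are stored in $B$ bits. Then with probability at least $1-\delta$, either Assumption 1 fails, or at most $n+B+\log_2(2/\delta)$ reversed prompts give the correct name probability above $1/2$.*

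Part (b) includes SGD and Adam, with or without weight decay, run for any length of time with tied or untied embeddings. Theorems 4 and 5 are proved in Appendix B.5.

## 5 Conclusions

Unconstrained next-token training can learn reversal and multi-hop rules for multi-token entities, at any depth. In the models studied here, what decides this is whether any loss is computed after the object has been read.

The results have limits. They concern bijective relations and a memory layer with nearly orthogonal addresses. Theorem 1 needs balanced data. Theorems 2 and 3 use two stages, exact arithmetic and a small scale $\epsilon$. Their width and sample bounds are explicit, but the proof gives no bound on $\epsilon_0$ or on the constant in $T_0$. We ran no experiments, and we do not claim that ordinary pretraining operates in this regime.

Two questions remain. The first is to make Theorem 2 quantitative at standard initialization. The second concerns pretrained models. If the text after the object is drawn from the model's own predictive distribution, the gradient of its loss has conditional mean zero. It would be interesting to know whether this is why well-trained models show the reversal curse so reliably.

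## A Missing Proofs of Section 3

*Proof of Theorem 1.* The features are orthonormal, so gradient flow in $W$ is gradient flow in the vectors $z_x$. The loss is smooth and nonnegative, so the flow exists for all time and is unique.

**Reduction.** Index the two groups by $g$, with sizes $N_g$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/V$. Consider states of the following form. For each family $(x_\tau)_{\tau}$ in group $g$, and each $w\in\mathcal Q$ from $\tau$ to $\sigma$,

$$z_{x_\tau}=\sum_{\tau'} a^g_{\tau\tau'}\,c(x_{\tau'}),\qquad Y_{w,j}\,z=y_w\,\Pi z^{(\sigma,j)},\tag{2}$$

where $z^{(\sigma,j)}$ is block $(\sigma,j)$ of $z$. The initial state has this form with $a^g=I$ and $y=0$.

Write $a^g_\tau$ for row $\tau$ of $a^g$, and let $\kappa=k(1-1/V)$. A sentence of group $g$ and path $w$ has the two *margins*

$$f=y_wa^g_{\tau\sigma},\qquad f'=\kappa\langle a^g_\tau,a^g_\sigma\rangle .$$

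Its logits for a name token with label $b$ are $fc_b$, and its period logit is $f'$. The one-hot vector of $b$ minus $\mathrm{softmax}(fc_b)$ equals $\psi(f)c_b$, where $\psi(f)=V/(e^f+V-1)$.

By balance, the sum over group $g$ of the outer product of the codes in two slots is $(N_g/V)\Pi$ if the slots coincide, and zero otherwise. Hence the gradient is tangent to the set (2). With $\chi(f')=1/(1+e^{f'})$, each pair $(g,w)$ in the training set contributes

$$\dot y_w\mathrel{+}=\tfrac{N_g}V\psi(f)a^g_{\tau\sigma},\qquad \dot a^g_{\tau\sigma}\mathrel{+}=\psi(f)y_w,\qquad \dot a^g_\tau\mathrel{+}=\chi(f')a^g_\sigma,\qquad \dot a^g_\sigma\mathrel{+}=\chi(f')a^g_\tau .\tag{3}$$

**Positivity.** Let $\zeta$ collect the scalars $a$ and $y$. System (3) reads $\dot\zeta=A(t)\zeta$ with $A(t)$ entrywise nonnegative. So all coordinates are nonnegative and nondecreasing.

Both groups contain all their facts. Starting from $a^g_{\sigma\sigma}\ge1$, induction on the distance from $\tau$ to $\sigma$ gives $a^g_{\tau\sigma}(t)>0$ for all $t>0$. The taught group then gives $y_w(t)>0$. Every held-out name margin is therefore positive, which proves the first claim.

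**Growth.** From now on let $f$ range over training margins of both kinds. Let $c,C$ be positive constants that may change from line to line. We can write (3) as

$$\dot\zeta=S\sum_f\omega_f\nabla f .$$

Here $S$ is diagonal, with entries $1/(\kappa N_g)$ for $a^g$ and $1/(\kappa V)$ for $y$. The weight $\omega_f$ is $N_g\kappa\psi(f)$ or $N_g\chi(f)$, so $ce^{-f}\le\omega_f\le Ce^{-f}$.

Since the schema is a tree, $\tau\ne\sigma$. Each $f$ is thus a positive multiple of an inner product of two disjoint sets of variables, and $\|\nabla f\|^2\ge cf$. All the gradients $\nabla f$ are entrywise nonnegative, so $\dot f\ge cfe^{-f}$. For $t\ge1$ we have $f\ge f(1)>0$, and

$$\frac d{dt}\,\frac{e^f}{1+f}=\frac{fe^f}{(1+f)^2}\,\dot f\ \ge\ c .$$

Hence $e^f/(1+f)\ge ct$ for $t\ge1$. This gives $f\ge\log t-C$ and $fe^{-f}\le C/t$. Each $f$ is homogeneous of degree two, so

$$\frac d{dt}\,\zeta^\top S^{-1}\zeta=4\sum_f\omega_ff\le \frac Ct .$$

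Therefore $\|\zeta\|\le C\sqrt{\log t}$ for $t\ge2$.

The taught margin $y_wa^g_{\tau\sigma}$ is at least $\log t-C$, so $y_w\ge c\sqrt{\log t}$ for large $t$. The held-out coefficient $a^g_{\tau\sigma}$ is at least its positive value at time $1$. The held-out margin is thus at least $c\sqrt{\log t}$. A union bound over the $k$ tokens finishes the proof. ∎

## B Missing Proofs of Section 4

### B.1 Training dynamics

We first treat names as continuous variables. Give each entity a vector $\xi_x\in(\mathbb R^s)^k$. The true value is $\xi_x=\epsilon c(x)$, where $c(x)$ now lists the codes of the tokens in its name.

A sentence uses three groups of memory rows: $\mu$ at position $k$, $\nu$ at positions $k+1,\dots,2k$, and $\mu'$ at position $2k+1$. For path $w$, subject vector $\xi$ and object vector $\xi'$, write

$$\ell_w(\theta,\epsilon,\xi,\xi',\mu,\nu,\mu')$$

for its loss. The name inputs are $\bar e+E\xi_j$ and $\bar e+E\xi'_j$, and the logit of the $j$-th label is $\langle\bar u+F\xi'_j,h\rangle$. The log-partition functions use the true output rows, which is where $\epsilon$ enters. The loss and all hidden states are real analytic in all these arguments.

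Given a sequence $\vartheta=(\theta_0,\dots,\theta_t)$, define *ideal rows* $\mu_x$ and $\nu_{x,w}$. They start at zero, and at step $i=0,\dots,t-1$ they are updated simultaneously by

$$\begin{aligned}\mu_x&\gets\mu_x-\gamma\sum_{r\text{ leaving }\tau}\nabla_\mu\ell_r[x]-\gamma\sum_{r\text{ entering }\tau}\nabla_{\mu'}\ell_r[x\cdot r^{-1}],\\ \nu_{x,r}&\gets\nu_{x,r}-\gamma\nabla_\nu\ell_r[x].\end{aligned}\tag{4}$$

Here $\tau$ is the type of $x$, and $[x]$ means evaluation at $(\theta_i,\epsilon,\xi_x,\xi_{x\cdot r},\mu_x,\nu_{x,r},\mu_{x\cdot r})$. For a rule $w$, $\nu_{x,w}$ stays zero. Under Assumption 1 and with orthonormal features, (4) is exactly the update of the rows in Stage 1.

**Lemma 1 (Locality).** *Let $w\in\mathcal Q$ start at $\tau$, with $|w|\le t$, and let $j\in[k]$. With parameters $\theta_t$ and the final ideal rows, the hidden state at position $k+j$ of the sentence $(x,w)$ equals*

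$$H_{w,j}\big(\vartheta,\epsilon,(\xi_{x\cdot v})_{v\in\mathcal P_\tau}\big),$$

*where $H_{w,j}$ is analytic and depends on neither $x$ nor the knowledge base.*

*Proof.* Run (4) on the universal cover of the schema. This is the tree whose vertices are all paths $v$ starting at $\tau$, and we give each vertex its own variable $\xi_v$.

By induction, after $i$ steps the row of a vertex depends only on variables within distance $i$ of it. The rows of an edge depend only on variables within distance $i-1$ of one of its endpoints. By causality, position $k+j\le2k$ does not see $\mu'$. So the hidden state for the root depends only on $(\xi_v)_{v\in\mathcal P_\tau}$. This defines $H_{w,j}$ as a composition of analytic maps.

The map $v\mapsto x\cdot v$ respects all relations and their inverses. Substituting $\xi_v=\xi_{x\cdot v}$ therefore reproduces (4) on the knowledge base, again by induction on the step. ∎

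When all $\xi_x$ vanish, the ideal rows depend only on types and relations. Let $b_{w,j}(\vartheta,\epsilon)$ be the hidden state at position $k+j$ in that case, for $j\in[k+1]$. For $j\in[k]$, let $J_{w,j}(\vartheta,\epsilon)$ be the Jacobian of $H_{w,j}$ in its last argument at zero. Place all these columns side by side:

$$G(\vartheta,\epsilon)=\Big[\,(b_{w,j})_{w\in\mathcal Q,\,j\le k+1}\ \ \ (J_{w,j})_{w\in\mathcal Q,\,j\le k}\,\Big].$$

Define the *reference trajectory* $\bar\vartheta(\theta_0,\eta)$ by setting $\epsilon=0$ and $\xi=0$, and running (4) together with

$$\theta\gets\theta-\frac\eta{|\mathcal R|}\sum_{r\in\mathcal R}\nabla_\theta\ell_r .$$

It is analytic in $(\theta_0,\eta)$ and does not depend on the knowledge base.

**Lemma 2 (Linearization).** *Fix $\theta_0$ and $\eta$, and let $t\ge\max_{w\in\mathcal Q}|w|$. Under Assumptions 1 and 2, let $\vartheta$ be the true trajectory of Stage 1. Let $h_{w,j}(x)$ be the resulting hidden state at position $k+j$ of $(x,w)$, and let $X(x)=(c(x\cdot v))_{v\in\mathcal P_\tau}$. As $\epsilon\to0$, we have $\vartheta=\bar\vartheta+O(\epsilon)$ and*

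$$h_{w,j}(x)=b_{w,j}+\epsilon J_{w,j}X(x)+O(\epsilon^2)\quad(j\le k),\qquad h_{w,k+1}(x)=b_{w,k+1}+O(\epsilon).$$

*Here $b$ and $J$ are evaluated at $(\vartheta,\epsilon)$. The bounds are uniform in $x$, $N$, the knowledge base, the names and $\phi$.*

*Proof.* The reference trajectory involves finitely many arguments of finitely many analytic functions. On unit balls around these arguments, the functions have bounded derivatives up to order three.

Let $g(z)$ be the sum of the gradients with respect to the row of $z$, over its occurrences in facts. It has at most $2|\mathcal R|$ terms. The true row of $z$ changes by

$$-\gamma\sum_{z'}\langle\phi(z),\phi(z')\rangle\, g(z')=-\gamma g(z)+O\big(\epsilon^2\max_{z'}\|g(z')\|\big).\tag{5}$$

The update of $\theta$ is an average of sentence gradients.

Let $\Delta_i$ be the largest deviation of $\theta_i$, or of any true row, from its reference value at step $i$. Then $\Delta_0=0$, and $\Delta_{i+1}\le C(\Delta_i+\epsilon)$ as long as the arguments stay in the unit balls. For small $\epsilon$, induction gives $\Delta_i=O(\epsilon)$ for all $i\le t$. The same argument applies to the ideal rows driven by the true $\vartheta$ and $\xi_x=\epsilon c(x)$.

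Let $\Delta'_i$ be the largest difference between a true row and the corresponding ideal row. By (5), $\Delta'_{i+1}\le C(\Delta'_i+\epsilon^2)$, so $\Delta'_t=O(\epsilon^2)$. Lemma 1 and Taylor's theorem now give the expansion for $j\le k$.

For $j=k+1$, both $h_{w,k+1}(x)$ and $b_{w,k+1}(\vartheta,\epsilon)$ are within $O(\epsilon)$ of $b_{w,k+1}(\bar\vartheta,0)$. ∎

### B.2 A transformer of full rank

**Lemma 3.** *If the transformer is wide enough and $t\ge\max_{w\in\mathcal Q}|w|$, there is $\theta^*$ such that $G\big((\theta^*,\dots,\theta^*),0\big)$ has full column rank.*

*Proof.* We specify target hidden states, compute $G$ for them, and then approximate them by a transformer.

**Step 1: the target.** Reserve two disjoint coordinate blocks of $\mathbb R^d$.

- The *memory block* has one copy of $\mathbb R^{ks}$ for each nonempty path in $\mathcal P$.
- The *output block* has disjoint coordinates for a unit vector $o$, for unit vectors $o_{w,j}$ with $j\le k+1$, and for coordinate embeddings $I_{w,j}$ of $(\mathbb R^{ks})^{\mathcal P_\tau}$ with $j\le k$. Here $w$ ranges over $\mathcal Q$ and $\tau$ is its starting type.

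For the subject of a sentence, define $z=(z[v])_{v\in\mathcal P_\tau}$ by $z[\emptyset]=\xi$ and, for nonempty $v$, by letting $z[v]$ be the $v$-component of $\mu$. Define $z'$ from $\xi'$ and $\mu'$ in the same way. For a base relation $r$, put

$$B_r=\sum_{v:\ rv\in\mathcal P}\langle z[rv],z'[v]\rangle+\sum_{v:\ r^{-1}v\in\mathcal P}\langle z'[r^{-1}v],z[v]\rangle,$$

where the words $rv$ and $r^{-1}v$ must themselves be paths, without cancellation. Put $B_w=0$ for rules. The target hidden states are

$$h^*_{w,j}=o_{w,j}+I_{w,j}z\quad(j\le k),\qquad h^*_{w,k+1}=o_{w,k+1}+B_w\,o.\tag{6}$$

Let the output row of the period be $o$. Let all other output rows vanish, with $\bar u=0$ and $F=0$. The target loss of a fact is then

$$\ell^*_r=k\log M+\log(e^{B_r}+M-1)-B_r=\text{const}-(1-1/M)B_r+O(B_r^2).$$

**Step 2: the rank for the target.** Each $B_r$ is a quadratic form in the name vectors and rows. So the rows remain zero when $\xi=0$. The linearization of (4) around this solution is gradient ascent in the rows, with step $\gamma'=\gamma(1-1/M)$, on the sum of $B_r$ over the facts.

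Explicitly, let $p=ev\in\mathcal P$ have first step $e$. The linearized update is

$$z_x[p]\gets z_x[p]+\gamma'\Big(z_{x\cdot e}[v]+\sum_{e':\ e'p\in\mathcal P}z_{x\cdot e'^{-1}}[e'p]\Big).$$

Every term on the right refers to a path that ends at $x\cdot p$. Hence the form $z_x[p]=a_p\,\xi_{x\cdot p}$, with scalars $a_p$, is preserved. We have $a_\emptyset=1$. The other coefficients start at zero and obey

$$a_p\gets a_p+\gamma'\Big(a_v+\sum_{e':\ e'p\in\mathcal P}a_{e'p}\Big).$$

All coefficients are nonnegative and nondecreasing. By induction on $|p|$, we have $a_p>0$ after $|p|$ steps. So all of them are positive after $t$ steps.

Applying this on the universal cover gives

$$b_{w,j}=o_{w,j},\qquad J_{w,j}X=I_{w,j}\big(a_vX[v]\big)_{v\in\mathcal P_\tau}.$$

The columns of the target's $G$ are therefore nonzero and mutually orthogonal.

**Step 3: approximation.** The matrix $G$ comes from finitely many compositions of the hidden-state maps and the loss gradients, differentiated at most once. It is therefore continuous under $C^2$ convergence of the hidden states on compact sets of $(\xi,\xi',\mu,\nu,\mu')$. Full column rank is an open condition, so it suffices to approximate (6) in this sense.

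Set the output matrices and biases of all blocks after the first to zero. Reserve further disjoint coordinate blocks for the position ($\mathbb R^{2k+1}$), the token code ($\mathbb R^s$) and the relation ($\mathbb R^q$). Call the code, relation and memory blocks together the *content*. Since $q\le D$, the content has dimension at most $3ksD$. Also reserve $2k+1$ *gather blocks* of the size of the content, and one extra coordinate. The total dimension is $O(qk^2sD)$.

*Normalization.* Give every positional embedding the value $\rho$ in the extra coordinate, and let no attention head or MLP write there. Use gains $(\rho/\sqrt d)g'$, with $g'$ zero in that coordinate. As $\rho\to\infty$, each RMSNorm converges with all derivatives, on compact sets, to $x\mapsto g'\odot x$. We take this limit first, so we may use such diagonal maps in place of the normalizations.

*Separating the blocks.* Let $\bar e=0$. Let the embeddings write $\lambda$ times the one-hot position, the vector $\xi_j$ or $\xi'_j$, and the one-hot relation into their blocks. Let attention write $\lambda$ times its result into the gather blocks. Let the MLP write $\lambda$ times its result into the output block. Choose the gains $g'$ as follows, with zero elsewhere:

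- before attention, $1$ on the memory block and $1/\lambda$ on the position, code and relation blocks;
- before the MLP, $1/\lambda$ on the position and gather blocks;
- at the end, $1/\lambda$ on the output block.

Components of the rows outside the memory block now enter only through a factor $1/\lambda$. They disappear, with all derivatives, as $\lambda\to\infty$. We take this limit second.

*Attention.* For $i\le2k+1$, give head $i$ the score $-\beta|i'-i|$ on position $i'$. This is possible because the position coordinates sum to one, which provides a constant query. The head copies the content into gather block $i$. All other heads output zero. As $\beta\to\infty$, every position at or after $i$ receives exactly the content of position $i$.

*MLP.* At the answer positions, (6) is now one fixed polynomial in the position and gather blocks. Each monomial is a position indicator times a relation indicator times at most two coordinates. There are $O(qk^2sD)$ monomials, each of degree at most four.

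By polarization, a monomial of degree $l\le4$ is a combination of at most $16$ $l$-th powers of linear forms. Choose a point $b$ at which the $l$-th derivative of the activation is nonzero. The $l$-th finite difference of the activation at $b$ with increment $\delta u$, divided by $\delta^l$, uses $l+1$ neurons. As $\delta\to0$, it converges to a nonzero multiple of $u^l$, with all derivatives, on compact sets. This is the classical argument in [19].

So $80$ neurons per monomial suffice, which fits the stated width when $C_0$ is large enough. ∎

### B.3 Proof of Theorem 2

Let $\Phi(\theta_0,\eta)=\det(G^\top G)$, with $G$ evaluated at $(\bar\vartheta(\theta_0,\eta),0)$. This function is analytic, and $\Phi(\theta^*,0)\ne0$ by Lemma 3. So $\Phi(\theta^*,\eta)\neq0$ outside a countable set of $\eta$ that does not contain $0$.

A real analytic function on a Euclidean space that is not identically zero vanishes only on a null set [20]. For each remaining $\eta$, we therefore have $\Phi(\theta_0,\eta)\ne0$ for almost every $\theta_0$. Fix such a pair.

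By Lemma 2, $(\vartheta,\epsilon)$ is within $O(\epsilon)$ of $(\bar\vartheta,0)$. For small $\epsilon$, the smallest singular value of $G(\vartheta,\epsilon)$ is thus bounded below, uniformly over knowledge bases. We can therefore prescribe the values of a linear map on its columns. Choose $\Lambda:\mathbb R^d\to\mathbb R^s$ and $u\in\mathbb R^d$, both of norm $O(1)$, with

$$\Lambda b_{w,j}=0\quad(j\le k+1),\qquad \Lambda J_{w,j}X=X[w]_j\quad(j\le k),$$

$$\langle u,b_{w,j}\rangle=-1\quad(j\le k),\qquad\langle u,b_{w,k+1}\rangle=1 .$$

Here $X[w]_j\in\mathbb R^s$ is the $j$-th token component of $X[w]$. It exists because $|w|\le t$.

Let $j\le k$, and let $a$ be the $j$-th token of the name of $x\cdot w$. By Lemma 2,

$$\epsilon^{-1}\Lambda h_{w,j}(x)=c_a+O(\epsilon),\qquad\|\epsilon^{-1}\Lambda h_{w,k+1}(x)\|\le C_1$$

for a constant $C_1$. Use the output rows $\epsilon^{-1}\Lambda^\top c_{a'}$ for $a'\in\Sigma$, the row $(C_1+2)u$ for the period, and zero for the tokens $\langle w\rangle$. Let $\kappa=\min\{1,\,1-\max_{a\ne a'}\langle c_a,c_{a'}\rangle\}>0$.

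- For $j\le k$, the correct logit is $1+O(\epsilon)$, and all others are at most $1-\kappa+O(\epsilon)$.
- For $j=k+1$, the period logit is $C_1+2+O(\epsilon)$, and all others are at most $C_1$.

For small $\epsilon$, every margin is at least $\kappa/2$. Multiplying the rows by $2/\kappa$ gives $U^*$. ∎

### B.4 Proof of Theorem 3

Let $R=\log((k+1)M/\alpha)$. Call a sentence *good* for $U$ if, at all $k+1$ answer positions, the correct logit exceeds every other logit by at least $R$. The answer of a good sentence has probability at least $1-(k+1)Me^{-R}=1-\alpha$.

**Optimization.** The Stage 2 loss $\mathcal L_2$ is convex and $\beta$-smooth with $\beta=\max\|h\|^2=O(1)$. Gradient descent with step $1/\beta$ decreases it and satisfies, for every $U$,

$$\mathcal L_2(U_{i+1})\le\mathcal L_2(U)+\tfrac\beta2\big(\|U_i-U\|_F^2-\|U_{i+1}-U\|_F^2\big).$$

Sum over $i<T$ and take $U=(\log T)U^*$, for which $\mathcal L_2(U)\le M/T$. This gives

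$$\mathcal L_2(U_T)=O\big(\log^2T/(\epsilon^2T)\big).$$

The loss is an average of $qn(k+1)$ nonnegative terms. For $T\ge T_0=\tilde O(n/(\alpha\epsilon^2))$, each term is therefore at most $\log(1+e^{-R})$. Then every sampled sentence is good.

**Generalization.** We use the following bound [21]. Suppose a class of sets induces at most $K$ subsets on any $2n$ points, and $n\ge8/\alpha$. Then the probability that some set of measure above $\alpha$ avoids $n$ independent samples is at most $2K\,2^{-\alpha n/2}$.

Fix $w$, and apply this to the sets $\{x:(x,w)\text{ is not good for }U\}$, indexed by $U$. The hidden states are fixed by Stage 1 and do not depend on the sample. The hypothesis on $n$ implies $n\ge8/\alpha$.

On $2n$ points, these sets are determined by at most $2n(k+1)M$ affine inequalities in $U\in\mathbb R^{Md}$. By the count of cells in a hyperplane arrangement,

$$K\le\big(1+2n(k+1)M\big)^{Md}.$$

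The hypothesis on $n$ makes the failure probability at most $\delta/q$. A union bound over $w$ gives an event of probability at least $1-\delta$. On this event the conclusion holds for every $U$ that makes all samples good, and hence for every $U_T$ with $T\ge T_0$. ∎

### B.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* When Assumption 1 holds, the true rows equal the ideal rows (4), with $\theta_i=\theta_0$. At an additive cost of $\delta_{\rm names}$, we may thus use the ideal rows throughout and keep the names independent and uniform.

Condition on $x$ and on the entities sampled in Stage 2. With probability at least $1-nq/N$, none of these entities belongs to the family of $x$. Recursion (4) acts separately on each family. So in that case the trained $U$ is independent of the names in this family.

The row $\mu_x$ depends only on names within distance $t$ of $x$. In a tree schema, $x\cdot w$ is at distance $|w|>t$. Moreover $\nu_{x,w}=0$, since $w$ is a rule.

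The matrix $U$, the name of $x$ and the row $\mu_x$ thus determine probabilities for all strings in $\Sigma^k$, with total mass at most one. The name of $x\cdot w$ is uniform and independent of them. Its expected probability is at most $V^{-k}$. ∎

*Proof of Theorem 5.* (a) Without the period, $\ell_r$ does not depend on $\mu'$. By (4), the rows $\mu_x$ and $\nu_{x,r}$ then depend, at every step, only on the names of $x$ and of the entities $x\cdot r$ with $r\in\mathcal R$. In a tree schema, a rule leads to none of these entities. The previous proof applies.

(b) Suppose Assumption 1 holds. Let $y$ be an object whose reversed sentence is not in the training set. Its name occurs as a training window only at position $2k+1$ of a fact, and this position influences no loss. The windows of its reversed sentence that contain $\langle r^{-1}\rangle$ never occur in training. All rows used to score the correct name are therefore zero. Its probability is the same as in the model with $W=0$.

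Fix one of the at most $2^B$ values of the other parameters. With $W=0$, each reversed prompt has at most one name of probability above $1/2$. A uniform bijection agrees with these guesses in at least $K\le N$ places with probability at most

$$\binom NK\frac{(N-K)!}{N!}=\frac1{K!}\le2^{1-K}.$$

For $K>N$ the probability is zero. Take $K=\lceil B+\log_2(2/\delta)\rceil$ and a union bound over the parameter values. With probability at least $1-\delta$, fewer than $K$ held-out prompts are answered correctly. Adding the $n$ training prompts gives the claim. ∎
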